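# Fredholm Neural Networks for inverse source problems on Lipschitz domains: optimal uniform rates with logarithmic depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Georgiou, Siettos and Yannacopoulos showed that a Potential Fredholm Neural Network (PFNN), fed with a neural model of an unknown source, can approximate the solution of a Poisson or modified Helmholtz problem. Their theorem gives no rate, and assumes a $C^2$ boundary and a non-expansive boundary operator. We prove a quantitative, fully discrete version on bounded Lipschitz domains in every dimension $d\ge2$, without non-expansiveness. We keep the PFNN weight matrices and arrange them in residual blocks with damped biases and pooling. For a bounded source and $C^s$ boundary data, with $s$ below a threshold set by the domain, $N$ boundary nodes, $O(\log N)$ layers and $J$ source neurons give the error $O(N^{-s/(d-1)}+J^{-2/d})$, uniformly up to the boundary. The order in $N$ is optimal. On $C^{1,1}$ domains, convex or not, the result holds for all $s<1$ with the unmodified network. On a thin triangle, that network can diverge exponentially with its depth.

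## 1 Introduction

Physics-informed neural networks [4] and boundary integral networks [5] solve partial differential equations (PDEs) by minimizing a residual. Another approach derives the architecture from an iterative numerical method [6]. Fredholm Neural Networks [2] are of this type: each layer is a Krasnosel'skii–Mann (KM) step for an integral equation.

In [1], Georgiou, Siettos and Yannacopoulos apply this construction to the double layer equation and obtain the PFNN. Their main result [1, Theorem 3.8] states that a suitable source model brings the PFNN output within any prescribed uniform distance of the solution. The analysis assumes a $C^2$ boundary and a non-expansive integral operator. For the Laplacian in the maximum norm, the latter assumption forces the domain to be convex. The quadrature errors are not estimated uniformly up to the boundary, and no bound on the network size results. The subsequent operator learning theory [3] also concerns contractive or non-expansive operators.

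Removing these assumptions raises a problem in the numerical analysis of layer potentials. Quadrature methods are classical on smooth and many piecewise smooth boundaries [7]. On Lipschitz boundaries, the continuous Neumann iteration contracts in an energy norm [8], and adapted Galerkin schemes go back to [10, 11]. However, Chandler-Wilde and Spence showed that $L^2$ Galerkin methods for the standard equation can fail [12]. They restored $L^2$ convergence by changing the integral equation [13]. Recently, Colbrook and Sadeghi [9] showed that the essential spectral radius of the double layer operator on $L^2$ can exceed $1/2$. To our knowledge, no quadrature method for the standard equation has been proved stable in the maximum norm on general Lipschitz domains.

Here we construct such a method as a Fredholm network. Theorem 3.6 extends the theorem of [1] to Lipschitz domains, removes non-expansiveness, and gives the optimal order in the width with logarithmic depth. Corollary 3.7 shows that every bounded source model that fits the observations gives a uniformly accurate solution.

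Several ingredients are borrowed. Analytic continuation of the Neumann series and singularity subtraction are classical [15], and our damping factors are Lindelöf's [14]. The pooling is related to two-grid iteration [7] and to the coarsening step of [16]. The source network uses Mhaskar's construction [17]. Our contribution is the proof that a block of fixed length contracts uniformly in the grid size, and the sharp uniform estimates that follow.

Section 2 collects the potential theory. Section 3 constructs the networks and proves the error bounds and the approximation theorem. Section 4 gives the example of divergence, and Section 5 concludes. Appendix A proves a resolvent estimate.

## 2 Mathematical Preliminaries

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$ and outward normal $n_y$. Fix $\Lambda,r_*>0$ such that, in each ball of radius $r_*$ centred on $\Gamma$, the domain lies above a rotated $\Lambda$-Lipschitz graph. Put $\Omega^+=\Omega$ and $\Omega^-=\mathbb R^d\setminus\overline\Omega$. For $\lambda\ge0$, $f\in C(\Gamma)$ and $\psi\in L^\infty(\Omega)$, let $u[f,\psi]\in C(\overline\Omega)$ solve
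$$\mathcal Lu:=\Delta u-\lambda u=\psi\ \text{ in }\Omega,\qquad u=f\ \text{ on }\Gamma. \tag{1}$$
If $\lambda=0$, we assume that $\Omega^-$ is connected. This is necessary, since a harmonic double layer potential has zero flux around each hole.

We write $\|v\|_{\mathcal A}$ for the supremum norm on a set $\mathcal A$. For $0<s<1$, we put
$$\|v\|_s=\sup|v|+\sup_{x\ne y}\frac{|v(x)-v(y)|}{|x-y|^s}$$
on the domain of $v$, which may be finite. The same symbol denotes the induced operator norm. A real function extends to $\mathbb R^d$ without increase of $\|\cdot\|_s$. The maximum principle gives
$$\|v\|_{\overline\Omega}\le\|v\|_\Gamma+C\|\mathcal Lv\|_\Omega. \tag{2}$$
Constants may depend on $\Omega$, $\lambda$, the Hölder exponents and the parameters $\kappa,C_0$ below. They never depend on the data, the grid size or the number of blocks.

### 2.1 Fredholm Neural Networks

For $\kappa\in(0,1)$, the KM step for $\beta=2F-2K\beta$ is
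$$\beta\mapsto W\beta+2\kappa F,\qquad W=I-2\kappa A,\qquad A=\tfrac12I+K.$$
A Fredholm Neural Network [2] is a composition of discretized steps. Its weight matrix represents $W$ and its bias represents $2\kappa F$.

### 2.2 Potential Theory

Let $\Phi$ be the standard radial fundamental solution, with $\mathcal L\Phi=\delta$, and put $G(x,y)=\nabla_y\Phi(x,y)$. On bounded sets, $|G|\le C|x-y|^{1-d}$ and $|\nabla G|\le C|x-y|^{-d}$. Define
$$V\psi(x)=\int_\Omega\Phi(x,y)\psi(y)\,dy,\qquad D\beta(x)=\int_\Gamma n_y\cdot G(x,y)\beta(y)\,d\sigma_y.$$
Let $K$ be the principal value of $D$ on $\Gamma$, and $A=\frac12I+K$. The Lipschitz norm of $V\psi$ on $\overline\Omega$ is at most $C\|\psi\|_\Omega$. For smooth $\chi$, the divergence theorem gives
$$D\chi(x)=\chi(x)+\int_\Omega\big(\nabla\chi(y)\cdot G(x,y)+\lambda\chi(y)\Phi(x,y)\big)dy,\qquad x\in\Omega. \tag{3}$$
In particular, $D1=\omega:=1+\lambda V1$ in $\Omega$. This function is positive on $\overline\Omega$, because $\Phi<0$ and $\lambda\int_{\mathbb R^d}\Phi=-1$ when $\lambda>0$.

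We use four standard facts.

**(P1)** For $\beta\in L^2(\Gamma)$, the interior and exterior traces of $D\beta$ are $A\beta$ and $A\beta-\beta$. Its nontangential maximal functions have $L^2$ norm at most $C\|\beta\|_{L^2}$ [18, 19]. Consequently, $\int_{B(x_0,\rho)}|D\beta|^2\le C\rho\|\beta\|_{L^2}^2$ for $x_0\in\Gamma$ and $\rho\le r_*$.

**(P2)** For $\beta\in H^{1/2}(\Gamma)$, the potential $D\beta$ is $H^1$ on bounded parts of $\Omega^\pm$, solves $\mathcal Lv=0$ there, and has no jump in its weak normal derivative [20, Chapter 6].

**(P3)** For real $|z|\ge\frac12$, the operator $z+K$ is Fredholm of index zero on $L^2(\Gamma)$ and on $H^1(\Gamma)$. For $\lambda=0$, see [19, 21]; the $H^1$ statement follows from the $L^2$ statement by intertwining $K$ and $K^*$ with the single layer operator. Interactions between components of $\Gamma$ are compact. Passing to $\lambda>0$ is also a compact perturbation, since $|\nabla^2(\Phi_\lambda-\Phi_0)|\le C|x-y|^{3/2-d}$.

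**(P4)** The map $D:C^s(\Gamma)\to C^s(\overline\Omega)$ is bounded for $0<s<1$, so $A$ is bounded on $C^s(\Gamma)$. Indeed, subtracting the value of $\beta$ at a nearest boundary point gives $|\nabla D\beta(x)|\le C\|\beta\|_s\operatorname{dist}(x,\Gamma)^{s-1}$.

**Lemma 2.1.** *The eigenvalues of $A$ on $H^{1/2}(\Gamma;\mathbb C)$ lie in $(0,1]$. For $t\ge0$, the operator $A+t$ is invertible on $H^1(\Gamma)$ and on $L^2(\Gamma)$.*

*Proof.* Let $A\beta=z\beta$ with $\beta\ne0$. Put $v=D\beta$, $E^\pm=\int_{\Omega^\pm}(|\nabla v|^2+\lambda|v|^2)$ and $p=\langle\partial_nv,\bar\beta\rangle$. Green's formula gives $E^+=\bar zp$ and $E^-=(1-\bar z)p$, so $p=E^++E^-$. If $E^+>0$, then $z\in(0,1]$. If $E^+=0$, then $v$ is constant in $\Omega$, so $p=E^-=0$. It follows that $v=0$ in $\Omega^-$, using connectedness and decay when $\lambda=0$. Hence $z=1$.

By (P3), $A+t$ is therefore invertible on $H^1$. Its range in $L^2$ is closed and dense, and its index is zero, so it is invertible there too. ∎

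**Proposition 2.2.** *There is $\alpha_0=\alpha_0(d,\Lambda)\in(0,1)$ such that $A+t$ is invertible on $C^s(\Gamma)$ for all $t\ge0$ and $0<s<\alpha_0$.*

Results of this type, or their Hardy space duals, appear in [22, 23] for $t=0$ and in [24, 25] for transmission problems. We need one exponent for the whole half-line, so we give a proof in Appendix A. From now on, $\alpha:=\alpha_0/2<\frac12$.

## 3 Methodology: Potential Fredholm Neural Networks on Lipschitz Domains

### 3.1 Construction of the networks

Fix $C_0\ge1$. A *grid of size* $h\le1$ consists of nodes $Y=\{y_1,\dots,y_N\}\subset\Gamma$, a Borel partition $\{\Gamma_j\}$ of $\Gamma$, and vectors $\nu_j$, such that
$$|y_i-y_j|\ge h/C_0\ \ (i\ne j),\qquad \Gamma_j\subset\overline B(y_j,h),\qquad \Big|\nu_j-\int_{\Gamma_j}n_y\,d\sigma_y\Big|\le C_0h^d.$$
Any maximal $h$-separated set yields a grid, and always $N\asymp h^{1-d}$. On a $C^{1,1}$ boundary, the usual weights $\nu_j=\sigma(\Gamma_j)n_{y_j}$ are admissible for a suitable $C_0$. Let $R$ denote restriction to $Y$. Separation of the nodes gives
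$$\|b\|_\alpha\le Ch^{-\alpha}\|b\|_Y,\qquad \|b\|_s\le Ch^{\alpha-s}\|b\|_\alpha\qquad(b\in\mathbb R^Y,\ \alpha\le s<1). \tag{4}$$

For the volume integrals, partition $\Omega$ into cells $\Omega_l$ of diameter at most $\tau\le h$, and choose $x_l\in\Omega_l$. Let $\Phi_\tau$ be $\Phi$ evaluated at distance $\max(|x-y|,\tau)$, and set
$$\tilde V\varphi(x)=\sum_l|\Omega_l|\Phi_\tau(x,x_l)\varphi(x_l).$$
Let $\varphi^\tau$ equal $\varphi(x_l)$ on $\Omega_l$. Estimating the cells with $|x-x_l|\le2\tau$ directly and the others by the mean value theorem, we get
$$\|\tilde V\varphi-V\varphi^\tau\|_{\overline\Omega}\le C\tau\|\varphi\|_\Omega. \tag{5}$$

For $x\in\overline\Omega$, let $y_i$, $i=i(x)$, be a nearest node. Define
$$D_Nb(x)=\big(1+\lambda\tilde V1(x)\big)b_i+\sum_{j\ne i}\nu_j\cdot G(x,y_j)(b_j-b_i),$$
and put $A_N=RD_N$ and $W_N=I-2\kappa A_N$.

To define the pooling, let $1\le\ell\le1/h$ and let $Z$ be a maximal $\ell h$-separated subset of $Y$. Every point of $\Gamma$ is within $2\ell h$ of $Z$. For $y\in\Gamma$, put
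$$Eb(y)=\frac{\sum_{z\in Z}\phi_z(y)b(z)}{\sum_{z\in Z}\phi_z(y)},\qquad \phi_z(y)=\big(\ell h+\operatorname{dist}(y,Z)-|y-z|\big)_+.$$
Then $Eb=b$ on $Z$. The denominator is at least $\ell h$. The normalized weights are thus $C/(\ell h)$-Lipschitz, and are supported in balls of radius $3\ell h$ with bounded overlap. Treating distances below and above $\ell h$ separately gives, for $\alpha\le s<1$,
$$\|Eb\|_s\le C(\ell h)^{\alpha-s}\|b\|_\alpha,\qquad \|\beta-ER\beta\|_\alpha\le C(\ell h)^{s-\alpha}\|\beta\|_s, \tag{6}$$
with $C$ independent of $\ell$.

**Definition 3.1 (Plain and pooled PFNNs).** For an integer $k\ge2$, let
$$Q(z)=2\kappa\sum_{j=0}^{k-1}c_j(1-2\kappa z)^j,\qquad Q_N=Q(A_N).$$

- The *plain* PFNN has $c_j=1$, $\ell=1$, $Z=Y$ and $\Pi=I$.
- The *pooled* PFNN has $c_0=1$, $c_j=j^{-j/\sqrt{\log k}}$ for $j\ge1$, and $\Pi=RE$.

Given $F\in\mathbb R^Y$ and $m\ge1$, set $b^0=0$ and
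$$b^{p+1}=\begin{cases}\Pi b^p+Q_N(F-A_N\Pi b^p),&0\le p<m,\\ b^p+Q_N\Pi(F-A_Nb^p),&m\le p<2m.\end{cases} \tag{7}$$
For a source model $\psi_\theta$, take $F=R(f-\tilde V\psi_\theta)$. The output is
$$\hat u_\theta=D_Nb^{2m}+\tilde V\psi_\theta.$$

In both versions, $\Pi$ is a uniformly bounded projection in $\|\cdot\|_\alpha$ and preserves the values on $Z$. Starting from $v=0$, the $k$ layers $v\mapsto W_Nv+2\kappa c_jr$, for $j=k-1,\dots,0$, compute $Q_Nr$. Thus (7) is a network with skip connections, width $O(N)$ and at most $2m(k+2)$ layers.

For the plain PFNN, (7) consists of $2mk$ KM steps. It is the network of [1], with the boundary projection of $x$ taken at a node, and with the row-sum diagonal correction and capped volume kernel used in [1, Appendix A.4].

### 3.2 Stability and error analysis

We first estimate the quadrature error at all distances from the boundary.

**Lemma 3.2.** *Let $0<a\le s<1$, $\beta\in C^s(\Gamma)$ and $b\in\mathbb R^Y$. With constants independent of $k$ and $\ell$,*
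$$\|A_NR\beta-RA\beta\|_a\le Ch^{s-a}\|\beta\|_s,\qquad \|A_N\|_a\le C, \tag{8}$$
$$\|D_Nb-D\beta\|_{\overline\Omega}\le\|A_Nb-A\beta\|_Z+C(\ell h)^s\big(\|b\|_s+\|\beta\|_s\big). \tag{9}$$

*Proof.* Fix $x\in\overline\Omega$ and write $i=i(x)$, $r_j=|x-y_j|$. Then $|y_i-y_j|\le2r_j$, so $r_j\ge h/(2C_0)$ for $j\ne i$. A ball of radius $r\ge h$ contains at most $C(r/h)^{d-1}$ nodes. Dyadic summation gives, for $r\ge h$ and $0\le t<1$,
$$h^{d-1}\!\!\sum_{j\ne i,\ r_j\le r}\!\!r_j^{1-d}\le C\log(2+r/h),\qquad h^{d-1}\sum_{r_j>r}r_j^{t-d}\le Cr^{t-1}. \tag{10}$$

*Step 1: the leading error term.* Normalize $\|\beta\|_s=1$, write $\beta_j=\beta(y_j)$, and set
$$\xi_j=\int_{\Gamma_j}(\beta_j-\beta(y))n_y\,d\sigma_y,\qquad \Xi(x)=\sum_{j\ne i}\xi_j\cdot G(x,y_j).$$
Note that $|\xi_j|\le Ch^{d-1+s}$. We claim that $e_\beta:=D_NR\beta-D\beta$ satisfies
$$|e_\beta(x)-\Xi(x)|\le Ch^s. \tag{11}$$
Replacing $\tilde V1$ by $V1$, and $\nu_j$ by $\int_{\Gamma_j}n_y\,d\sigma_y$, changes $D_NR\beta(x)$ by at most $C\tau+Ch^d\sum_{j\ne i}r_j^{1-d+s}\le Ch$. We make these replacements.

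Choose a smooth cutoff $0\le\chi\le1$, equal to $1$ on $B(x,3h)$ and supported in $B(x,6h)$, with $|\nabla\chi|\le C/h$. For $x\in\Omega$, (3) gives $|D\chi(x)|\le C$. Let $x^*\in\Gamma$ be nearest to $x$, so that $|y-x^*|\le2|x-y|$ on $\Gamma$. Unless $\chi$ vanishes on $\Gamma$, we have $|x^*-y_i|\le Ch$. Hence
$$|D(\chi(\beta-\beta_i))(x)|\le C\int_{\Gamma\cap B(x^*,12h)}|y-x^*|^{1-d+s}d\sigma_y+|\beta(x^*)-\beta_i|\,|D\chi(x)|\le Ch^s.$$
It follows that
$$D\beta(x)=\omega(x)\beta_i+\int_\Gamma(1-\chi)\,n_y\cdot G(x,y)(\beta(y)-\beta_i)\,d\sigma_y+O(h^s).$$
For $x\in\Gamma$, the same formula follows by evaluating at interior points tending to $x$, with $\chi$ and $i$ fixed.

There are boundedly many cells with $r_j\le7h$. They contribute $O(h^s)$ to this integral, to $\Xi$, and to the sum defining $D_NR\beta$. On every other cell $\chi=0$, and the discrete term minus the integral equals
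$$\xi_j\cdot G(x,y_j)+\int_{\Gamma_j}n_y\cdot\big(G(x,y_j)-G(x,y)\big)(\beta(y)-\beta_i)\,d\sigma_y.$$
The last integral is $O(h^dr_j^{s-d})$, and these bounds sum to $O(h^s)$ by (10). If $r_i>7h$, the term $\xi_i\cdot G(x,y_i)$ omitted from $\Xi$ is also $O(h^s)$. This proves (11).

*Step 2: increments.* By (10), $|\Xi|\le Ch^s\log(2+1/h)$. For $x'\in\overline\Omega$, put $r=|x-x'|+h$. The indices with $r_j\le2r$ contribute at most $Ch^s\log(2+r/h)$ to each of $\Xi(x)$ and $\Xi(x')$. By the mean value theorem, the other indices contribute at most $Ch^{d-1+s}r\sum_{r_j>2r}r_j^{-d}\le Ch^s$ to their difference, apart from at most two omitted terms of size $O(h^s)$. Together with (11), this gives
$$|e_\beta(x)|\le Ch^{s-a},\qquad |e_\beta(x)-e_\beta(x')|\le Ch^{s-a}(|x-x'|+h)^a. \tag{12}$$
Restriction to $Y$ gives the first bound in (8). For the second, take $s=a$, extend a vector to $\Gamma$ with the same norm, and use (P4).

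*Step 3: the maximum principle.* Drop the normalization. Let $\beta'$ extend $b$ with $\|\beta'\|_s=\|b\|_s$. Put $B=\|b\|_s+\|\beta\|_s$ and
$$v=D_Nb-D\beta=e_{\beta'}+D(\beta'-\beta).$$
By (12) and (P4), $|v(x)-v(x')|\le CB(|x-x'|+h)^s$. Points within $h$ of $\Gamma$ are within $3\ell h$ of $Z$, so the bound (9) holds at those points.

Where $\operatorname{dist}(x,\Gamma)\ge h$, (11) shows that $v$ differs by at most $CBh^s$ from
$$v_0=D(\beta'-\beta)+\sum_{j=1}^N\xi_j\cdot G(\cdot,y_j),$$
with the $\xi_j$ formed from $\beta'$. Since $\mathcal Lv_0=0$ in $\Omega$, the maximum principle on $\{x\in\Omega:\operatorname{dist}(x,\Gamma)>h\}$ completes the proof. ∎

The next result replaces the non-expansiveness assumption. Put $S_N=I-A_NQ_N$ and $S=I-AQ(A)$.

**Proposition 3.3 (Contraction of a block).** *For the pooled PFNN, there are $k,\ell$ and $h_0>0$, depending only on $\Omega,\lambda,\kappa,C_0$, such that every grid of size $h\le h_0$ satisfies*
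$$\|S_N\Pi\|_\alpha\le\tfrac12. \tag{13}$$
*If $\Gamma$ is $C^{1,1}$, the same holds for the plain PFNN, and $A$ is invertible on $C^s(\Gamma)$ for every $0<s<1$.*

*Proof. The pooled network.* Lindelöf's theorem [14, Theorem 32] states that
$$1+\sum_{j\ge1}j^{-\delta j}w^j\longrightarrow(1-w)^{-1}\qquad(\delta\downarrow0),$$
locally uniformly on $\mathbb C\setminus[1,\infty)$. For $\delta=(\log k)^{-1/2}$, the terms with $j\ge k$ sum in modulus to at most $\sum_{j\ge k}(e^{-\sqrt{\log k}}|w|)^j$. This tends to zero locally uniformly as $k\to\infty$. Hence $Q(z)\to1/z$ locally uniformly on $\mathbb C\setminus(-\infty,0]$. By Proposition 2.2, this open set contains the spectrum of $A$ on $C^\alpha(\Gamma)$. The holomorphic functional calculus gives $\|S\|_\alpha\to0$.

Take $s=\frac34$. The identity
$$A_N^jR-RA^j=\sum_{l=0}^{j-1}A_N^{j-1-l}(A_NR-RA)A^l, \tag{14}$$
with (8) and (P4), gives $\|S_NR\beta-RS\beta\|_\alpha\le C_kh^{s-\alpha}\|\beta\|_s$. Apply this to $\beta=Eb$. By (6),
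$$\|S_N\Pi b\|_\alpha\le C\big(\|S\|_\alpha+C_k\ell^{\alpha-s}\big)\|b\|_\alpha.$$
Here $C$ is independent of $k$ and $\ell$, and $C_k$ is independent of $\ell$. Choose first $k$ and then $\ell$ large, and put $h_0=1/\ell$.

*The plain network.* On a $C^{1,1}$ boundary, $n_y$ is Lipschitz and $|n_y\cdot(x-y)|\le C|x-y|^2$. The kernel $\mathcal K(x,y)=n_y\cdot G(x,y)$ is therefore $O(|x-y|^{2-d})$. Moving either argument on $\Gamma$ by $\delta\le|x-y|/2$ changes it by $O(\delta|x-y|^{1-d})$. Thus $K:L^\infty(\Gamma)\to C^s(\Gamma)$ is bounded for every $s<1$, and $K$ is compact on each $C^s(\Gamma)$.

Every spectral value of $A$ other than $\frac12$ then has an eigenfunction in $C^{3/4}\subset H^{1/2}$. By Lemma 2.1, the spectrum is a compact subset of $(0,1]$. So $A$ is invertible and $W$ has spectral radius less than one. Since $S=W^k$, we can fix $k$ with $\|S\|_\alpha\le\frac14$.

The kernel bounds also give
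$$\Big|(A_N)_{ij}-\int_{\Gamma_j}\mathcal K(y_i,y)\,d\sigma_y\Big|\le Ch^d|y_i-y_j|^{1-d}\qquad(j\ne i).$$
By (10), these errors sum over $j$ to $O(h\log(2/h))$. By (5), the row sums of $A_N-\frac12I$ differ from $K1(y_i)$ by $O(h)$, so the diagonal error is $O(h\log(2/h))$ too. If $\beta^h$ equals $\beta(y_j)$ on $\Gamma_j$, we obtain
$$\|(A_N-\tfrac12I)R\beta-RK\beta^h\|_Y\le Ch\log(2/h)\|\beta\|_\Gamma.$$
Moreover, $\|K(\beta^h-\beta)\|_\alpha\le Ch^\alpha\|\beta\|_\alpha$. By (4), the norm of $A_NR-RA$ from $C^\alpha(\Gamma)$ to $C^\alpha(Y)$ tends to zero with $h$. Identity (14) and norm-preserving extension give $\|S_N\|_\alpha\le\frac14+o(1)$. ∎

We now fix $k,\ell,h_0$ as in Proposition 3.3, and assume $h\le h_0$ and $m\ge\log_2(1/h)$.

**Proposition 3.4 (Error bounds).** *For $F\in\mathbb R^Y$, $\alpha\le s<1$ and $\beta\in C^s(\Gamma)$, the final state in (7) satisfies*
$$\|D_Nb^{2m}-D\beta\|_{\overline\Omega}\le C\big(\|F-A\beta\|_Y+h^s\|\beta\|_s\big), \tag{15}$$
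$$\|F-A_Nb^{2m}\|_Z\le C2^{-m/2}\|F\|_Y. \tag{16}$$

*Proof.* Put $\Theta=h^{-\alpha}\|F-A\beta\|_Y+h^{s-\alpha}\|\beta\|_s$. By (4) and (8), $\|F-A_NR\beta\|_\alpha\le C\Theta$, and $Q_N,S_N$ are uniformly bounded in $\|\cdot\|_\alpha$.

For $p<m$, the error $e^p=b^p-R\beta$ obeys
$$e^{p+1}=S_N\Pi e^p+S_N(\Pi-I)R\beta+Q_N(F-A_NR\beta).$$
By (6) and (13), $\|e^{p+1}\|_\alpha\le\frac12\|e^p\|_\alpha+C\Theta$. Since $2^{-m}\|e^0\|_\alpha\le Ch\|\beta\|_s\le C\Theta$, we get $\|e^m\|_\alpha\le C\Theta$.

For $p\ge m$, consider the residual $r^p=F-A_Nb^p$. We have $\|r^m\|_\alpha\le C\Theta$ and
$$r^{p+1}=(I-\Pi)r^p+S_N\Pi r^p.$$
Since $\Pi^2=\Pi$, it follows that $\Pi r^{m+j}=\Pi(S_N\Pi)^jr^m$. Thus $\|\Pi r^{m+j}\|_\alpha\le C2^{-j}\Theta$. Summing the increments in (7), and using that $\Pi$ preserves values on $Z$, we find
$$\|e^{2m}\|_\alpha\le C\Theta,\qquad \|r^{2m}\|_Z\le C2^{-m}\Theta.$$
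By (4), $h^s\|b^{2m}\|_s\le Ch^\alpha\Theta$. Now (9) bounds the left side of (15) by $Ch^\alpha\Theta$, as claimed. For (16), take $\beta=0$ and use $h^{-\alpha}\le2^{m/2}$. ∎

### 3.3 Universal approximation for the inverse source problem

Elliptic smoothing gives a rate for the source model even when $\psi$ is discontinuous.

**Lemma 3.5.** *For $\psi\in L^\infty(\Omega)$ and $J\ge1$, there is a $\tanh$ network $\psi_\theta$ with one hidden layer of at most $J$ neurons such that, for all $f$,*
$$\|\psi_\theta\|_\Omega+J^{-1/d}\operatorname{Lip}_\Omega(\psi_\theta)+J^{2/d}\|u[f,\psi]-u[f,\psi_\theta]\|_{\overline\Omega}\le C\|\psi\|_\Omega.$$

*Proof.* Normalize $\|\psi\|_\Omega=1$ and extend $\psi$ by zero. Choose a real radial Schwartz function $\varrho$ whose Fourier transform equals one near zero and is supported in the unit ball. For $T\ge1$, let $\varphi=\psi*T^d\varrho(T\cdot)$.

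The smooth symbol $(\hat\varrho(\xi)-1)/|\xi|^2$ has order $-2$, so it is the Fourier transform of an integrable function $g$. Thus $\psi-\varphi=\Delta w$, where $w=T^{-2}\psi*T^dg(T\cdot)$ is continuous and $|w|\le CT^{-2}$. Since $\mathcal L(u[f,\psi]-u[f,\varphi]-w)=\lambda w$, (2) gives
$$\|u[f,\psi]-u[f,\varphi]\|_{\overline\Omega}\le CT^{-2}.$$

By Bernstein's inequality, the $j$-th directional derivatives of $\varphi$ are bounded by $CT^j$. On a fixed ball containing $\overline\Omega$, its Taylor polynomial of degree $q=\lceil C_1T\rceil$ therefore has $C^1$ error $O(T^{-2})$, if $C_1$ is large enough.

Following [17], choose $t_0$ at which neither $\tanh$ nor any of its derivatives vanishes. Each monomial of degree at most $q$ is a multiple of a partial derivative of $\tanh(\eta\cdot x+t_0)$ in $\eta$, at $\eta=0$. Forward differences on the common set $\eta\in\delta\{0,\dots,q\}^d$ converge to these derivatives in $C^1$ on the ball as $\delta\to0$. Hence $(q+1)^d$ neurons approximate $\varphi$ with $C^1$ error $O(T^{-2})$.

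Take $T\asymp J^{1/d}$ with $(q+1)^d\le J$, and apply (2). For the boundedly many $J$ for which this is impossible, take $\psi_\theta=0$. ∎

**Theorem 3.6 (Quantitative universal approximation via PFNNs).** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain and let $\lambda\ge0$, with $\Omega^-$ connected if $\lambda=0$. Consider the pooled PFNN, with $k,\ell,h_0$ from Proposition 3.3, on any grid of size $h\le h_0$ and with $m\ge\log_2(1/h)$. Let $f\in C(\Gamma)$, $\psi\in L^\infty(\Omega)$ and $u=u[f,\psi]$.*

*(i) For each $J$ there is a $\tanh$ source model with at most $J$ neurons, independent of $f$ and the grids, with the following property. If $\tau\le\min(h,J^{-3/d})$ and $f\in C^s(\Gamma)$ with $0<s<\alpha_0$, then*
$$\|u-\hat u_\theta\|_{\overline\Omega}\le CN^{-s/(d-1)}\big(\|f\|_s+\|\psi\|_\Omega\big)+CJ^{-2/d}\|\psi\|_\Omega. \tag{17}$$
*If $f$ is only continuous, the error still tends to zero as $N,J\to\infty$.*

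*(ii) For every bounded source model, every $s\in[\alpha,1)$ and every $\beta\in C^s(\Gamma)$,*
$$\|u-\hat u_\theta\|_{\overline\Omega}\le C\big(\|f-V\psi-A\beta\|_\Gamma+h^s\|\beta\|_s+\|V\psi-\tilde V\psi_\theta\|_{\overline\Omega}\big). \tag{18}$$

*(iii) For every bounded source model,*
$$\|f-\hat u_\theta\|_Z\le C2^{-m/2}\big(\|f\|_\Gamma+\|\psi_\theta\|_\Omega\big).$$

*(iv) The order in $N$ in (17) is optimal. Any deterministic method using $N$ point values of $f$ has uniform error at least $cN^{-s/(d-1)}$ for some $f$ with $\|f\|_s\le1$, even if $\psi=0$ is known.*

*If $\Gamma$ is $C^{1,1}$, all these statements hold for the plain PFNN, with $Z=Y$ and with every $s\in(0,1)$ allowed in (i).*

*Proof.* By (2), $\|u-V\psi-D\beta\|_{\overline\Omega}\le\|f-V\psi-A\beta\|_\Gamma$. Combining this with (15) for $F=R(f-\tilde V\psi_\theta)$ proves (ii). On $Y$ we have $f-\hat u_\theta=F-A_Nb^{2m}$, so (iii) follows from (16) and (5).

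Next, for every bounded $\varphi$ and $0<s<\alpha_0$, we claim that
$$\|u[f,\varphi]-\hat u_\theta\|_{\overline\Omega}\le Ch^s\big(\|f\|_s+\|\varphi\|_\Omega\big)+C\|V\varphi-\tilde V\psi_\theta\|_{\overline\Omega}. \tag{19}$$
For $s\ge\alpha$, apply (18) with source $\varphi$ and $\beta=A^{-1}(f-V\varphi)$, using Proposition 2.2. On a $C^{1,1}$ boundary, Proposition 3.3 allows this choice for all $s\in[\alpha,1)$.

For $s<\alpha$, mollify a Hölder extension of $f$ at scale $h$. The result $f_1$ satisfies $\|f-f_1\|_\Gamma\le Ch^s\|f\|_s$ and $\|f_1\|_\alpha\le Ch^{s-\alpha}\|f\|_s$. Then (19) follows from (18) with exponent $\alpha$ and $\beta=A^{-1}(f_1-V\varphi)$.

Now choose $\psi_\theta$ by Lemma 3.5. By (5) and the Lipschitz bound in that lemma,
$$\|V\psi_\theta-\tilde V\psi_\theta\|_{\overline\Omega}\le C\tau J^{1/d}\|\psi\|_\Omega\le CJ^{-2/d}\|\psi\|_\Omega.$$
Lemma 3.5 and (19), with $\varphi=\psi_\theta$, give (17). For continuous $f$, the same argument with a fixed Lipschitz $f_1$ bounds the upper limit of the error by $C\|f-f_1\|_\Gamma$. This is arbitrarily small, which proves (i).

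For (iv), let $Y'$ be the set of points the method samples when $f=0$. For a small fixed $c>0$, the functions $f_\pm=\pm c\operatorname{dist}(\cdot,Y')^s$ satisfy $\|f_\pm\|_s\le1$. They produce the same output. Since $\sigma(\Gamma\cap B(y,r))\le Cr^{d-1}$, some point of $\Gamma$ is at distance at least $c'N^{-1/(d-1)}$ from $Y'$. Near that point, the output has the stated error for one of the two solutions. ∎

For normalized data, accuracy $\epsilon$ is thus reached with width $O(\epsilon^{-(d-1)/s})$, depth $O(\log(1/\epsilon))$ and $O(\epsilon^{-d/2})$ source neurons. Part (ii) also exploits regularity beyond $\alpha_0$. For example, if $d=2$ and $f$ is Lipschitz, Lemma 2.1 puts the density in $H^1(\Gamma)\subset C^{1/2}(\Gamma)$. The error is then $O(N^{-1/2}+J^{-1})$, however large the Lipschitz constant of the domain.

Training need not return the model of Lemma 3.5. The following bound applies to whichever model it returns.

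**Corollary 3.7 (Fitted source models).** *Suppose every point of $\Omega$ is within $\rho$ of a finite observation set $X\subset\Omega$. Let $f\in C^s(\Gamma)$, with $s$ as in Theorem 3.6(i). If $\|\psi\|_\Omega,\|\psi_\theta\|_\Omega\le B$, then*
$$\|u-\hat u_\theta\|_{\overline\Omega}\le2\|u-\hat u_\theta\|_X+CB\rho^2+Ch^s(\|f\|_s+B).$$

*Proof.* By (5) and (19), $\hat u_\theta$ is within $Ch^s(\|f\|_s+B)$ of $u[f,\psi_\theta^\tau]$. The function $w=u-u[f,\psi_\theta^\tau]$ vanishes on $\Gamma$ and satisfies $|\mathcal Lw|\le2B$. It suffices to prove $a:=\|w\|_{\overline\Omega}\le2\|w\|_X+CB\rho^2$.

After a change of sign, assume $a=w(x_0)>0$. Put $r=C_2\rho$, with $C_2>2$ to be chosen. If $r>1$, (2) suffices, so assume $r\le1$.

If $\operatorname{dist}(x_0,\Gamma)>r$, the interior gradient estimate gives $|\nabla w|\le C(a/r+Br)$ on $B(x_0,r/2)$. Hence $a\le\|w\|_X+Ca/C_2+CC_2B\rho^2$, and we take $C_2\ge2C$.

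Otherwise, a fixed fraction of $B(x_0,2r)$ lies outside $\Omega$. The zero extension of $w_+$ satisfies $\Delta w_+\ge-2B$. The mean value inequality gives $a\le(1-c)a+CBr^2$, which finishes the proof. ∎

## 4 An Example: the 2D Poisson PDE on a Triangle

The plain PFNN cannot be used on all Lipschitz domains, even convex ones. Let $\lambda=0$ and let $\Omega$ be an isosceles triangle with two unit sides and apex angle $\vartheta\le\pi/3$. Divide the unit sides into segments of length $h$, and the base into equal segments of length between $h/2$ and $h$. Use the midpoint rule.

**Proposition 4.1.** *If $\vartheta$ is small enough, then for every such grid and every $\kappa\in(0,1)$ there is a smooth $f$ for which the plain PFNN, with $\psi_\theta=\psi=0$, has error growing exponentially with the depth.*

*Proof.* The off-diagonal entries of $A_N$ are nonnegative, and vanish for nodes on the same side. In a given row, the entries belonging to another side are the terms of an equispaced Riemann sum for a unimodal function. This function is half a Poisson kernel and has integral $\frac12$. So these entries, except the largest, sum to at most $\frac12$.

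Entries linking the base and a unit side are bounded by an absolute constant, because the base angles lie in $[\pi/3,\pi/2)$. The entry linking the $j$-th node from the apex to its mirror image is
$$a_j=\frac{\cot(\vartheta/2)}{2\pi(2j-1)}.$$
Any other pair of nodes on the two unit sides is at distance at least $h$, and so gives an entry at most $1/(2\pi)$.

Since the row sums of $A_N$ equal one, we can write $A_N=A'+A''$. Here $A'$ consists of the blocks $a_j\begin{pmatrix}-1&1\\1&-1\end{pmatrix}$ and a zero block for the base, while $\|A''\|_{\ell^\infty\to\ell^\infty}\le C$ with an absolute constant. A matrix of condition number $2$ diagonalizes $A'$, whose eigenvalues are $0$ and $-2a_1/(2j-1)$.

For small $\vartheta$, Gershgorin's theorem therefore isolates exactly one eigenvalue $z$ of $A_N$ within $2C$ of $-2a_1$. It is real and negative. Let $f$ interpolate a corresponding real eigenvector $F$. After $M$ layers, the error at the nodes is $W_N^MF=(1+2\kappa|z|)^MF$. ∎

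On the same grids with $h\le h_0$, (15) with $\beta=0$ bounds the output of the pooled PFNN by $C\|f\|_\Gamma$ for all $m\ge\log_2(1/h)$.

## 5 Conclusions and Discussion

Universal approximation by Potential Fredholm Neural Networks requires neither a smooth boundary nor a non-expansive operator. With damping and pooling, explicit weights give stability in the maximum norm, the optimal order in the number of boundary nodes, and exponential accuracy at the collocation nodes.

We have proved optimality only for the order in $N$. The threshold $\alpha_0$, the block length $k$ and the pooling ratio $\ell$ are not computed here, and $k$ and $\ell$ may be large. Finding practical values and extending the analysis to graded grids are natural next steps.

## Appendix A: Proof of Proposition 2.2

We follow the strategy of Dahlberg and Kenig [22], combining $L^2$ solvability with local Hölder regularity. The local estimate must remain uniform as the transmission coefficient tends to zero.

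We use the De Giorgi–Nash theorem [26, Chapter 8]. Solutions of $\operatorname{div}(a\nabla v)=0$ in dimension $q$, with $a$ real, bounded and uniformly elliptic, have interior $C^\gamma$ norm controlled by their $L^2$ norm. They also satisfy
$$\int_{B_{\delta r}}|\nabla v|^2\le C\delta^{q-2+2\gamma}\int_{B_r}|\nabla v|^2\qquad(0<\delta<1).$$
Here $C$ and $\gamma\in(0,1)$ depend only on $q$ and the ellipticity ratio.

**Lemma A.1.** *There are $\alpha_0,c\in(0,1)$ and $C$, depending only on $d$ and $\Lambda$, with the following property. Let $B_\rho$ be centred on $\Gamma$, with $\rho\le r_*$, and let $\mu\in[0,1]$. Suppose that $v^\pm\in H^1(\Omega^\pm\cap B_\rho)$ satisfy $v^+=\mu v^-$ on $\Gamma\cap B_\rho$ and*
$$\sum_\pm\int_{\Omega^\pm\cap B_\rho}(\nabla v^\pm\cdot\nabla\zeta+\lambda v^\pm\zeta)=0\qquad\text{for all }\zeta\in H_0^1(B_\rho).$$
*Then, for $r\le c\rho$,*
$$\operatorname{osc}_{\Omega^\pm\cap B_r}v^\pm\le C(r/\rho)^{\alpha_0}\Big(\rho^{-d}\int_{B_\rho}v^2\Big)^{1/2}.$$

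*Proof.* Multiplication by $\cos(\sqrt\lambda\,x_{d+1})$ reduces the problem to $\lambda=0$ in dimension $q=d+1$. Rescale to $\rho=1$. First suppose $\mu\le\varepsilon$, where $\varepsilon=\varepsilon(d,\Lambda)\in(0,1)$ will be chosen below.

Flatten the graph and work in a ball of radius depending only on $\Lambda$. The Dirichlet form acquires a uniformly elliptic symmetric matrix $a$. On the upper half-ball, let $w$ be the reflection of $v^-$, let $\tilde a$ be the reflected matrix, and put $z=v^+-\mu w$. Then $z$ has zero trace on the flat boundary. Test functions supported in the upper half-ball, and even test functions, give respectively
$$\int a\nabla z\cdot\nabla\zeta=-\mu\int a\nabla w\cdot\nabla\zeta,\qquad \int(\tilde a+\mu a)\nabla w\cdot\nabla\zeta=-\int a\nabla z\cdot\nabla\zeta,$$
with integrals over the upper half-ball. Extend $z$ oddly and $w$ evenly. In the full ball they solve uniformly elliptic equations
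$$\operatorname{div}(a_1\nabla z)=\operatorname{div}X_1,\qquad \operatorname{div}(a_2\nabla w)=\operatorname{div}X_2,$$
where $|X_1|\le C\mu|\nabla w|$ and $|X_2|\le C|\nabla z|$.

Put $e=|\nabla z|^2+\varepsilon|\nabla w|^2$, so that $|X_1|^2+\varepsilon|X_2|^2\le C\varepsilon e$. On any ball $B(x,r)$ inside the full ball, compare $z$ and $w$ with the homogeneous solutions having the same boundary values. The energy estimate and the De Giorgi–Nash theorem give
$$\int_{B(x,\delta r)}e\le C(\delta^{q-2+2\gamma}+\varepsilon)\int_{B(x,r)}e.$$
Choose first $\delta$ and then $\varepsilon$ so that the factor on the right is at most $\delta^{q-2+\gamma}$. For a cutoff $\eta$, testing the two equations with $\eta^2z$ and $\varepsilon\eta^2w$ also gives
$$\int\eta^2e\le C\varepsilon\int\eta^2e+C\int|\nabla\eta|^2(z^2+w^2).$$
Decrease $\varepsilon$ to absorb the first term. Iterating the decay estimate and applying Morrey's Dirichlet growth theorem bounds $z$ and $w$ in $C^{\gamma/2}$ on a smaller ball by their $L^2$ norms. This proves the claim for $\mu\le\varepsilon$.

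If $\mu\ge\varepsilon$, the function equal to $v^+/\mu$ on one side and $v^-$ on the other belongs to $H^1$. It solves a divergence form equation with coefficient values $\mu$ and $1$. The De Giorgi–Nash theorem applies with ellipticity ratio at most $1/\varepsilon$. Take $\alpha_0$ to be the smaller of the two exponents. ∎

*Proof of Proposition 2.2.* Fix $t\ge0$ and $s<\alpha_0$. Constants may now depend on $t$. Let $F$ be Lipschitz with $\|F\|_s\le1$, and put $\beta=(A+t)^{-1}F$. By Lemma 2.1, $\|\beta\|_{L^2}\le C$.

Fix $x_0\in\Gamma$ and $r\le cr_*$, with $c$ from Lemma A.1. Since $(A+t)1=\omega+t$ is positive and Lipschitz, the function
$$\tilde F=F-\frac{F(x_0)}{\omega(x_0)+t}(\omega+t)$$
satisfies $|\tilde F(y)|\le C|y-x_0|^s$. Moreover, $(A+t)^{-1}\tilde F$ differs from $\beta$ by a constant.

Put $\rho_j=2^jr/c$. Take a finite smooth partition of unity $\{\chi_j\}_{j\ge0}$ on $\Gamma$, with $\chi_j$ supported in $B(x_0,4\rho_j)$ and, for $j\ge1$, vanishing on $B(x_0,\rho_j)$. By Lemma 2.1,
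$$\beta_j:=(A+t)^{-1}(\chi_j\tilde F)\in H^1(\Gamma),\qquad \|\beta_j\|_{L^2}\le C\rho_j^{s+(d-1)/2}.$$

For $j\ge1$, the traces of $v=D\beta_j$ satisfy
$$(1+t)v^+-tv^-=(A+t)\beta_j=0\quad\text{on }\Gamma\cap B(x_0,\rho_j).$$
By (P2), Lemma A.1 applies with $\mu=t/(1+t)$ and $\rho=\min(\rho_j,r_*)$. Only indices with $\rho_j\le\operatorname{diam}\Gamma$ contribute, so $\rho\asymp\rho_j$. Using (P1) and $\beta_j=v^+-v^-$, we obtain
$$\operatorname{osc}_{\Gamma\cap B(x_0,r)}\beta_j\le C2^{-j\alpha_0}\rho_j^s\le C2^{-j(\alpha_0-s)}r^s.$$
Sum over $j\ge1$ and add the $L^2$ bound for $\beta_0$. This gives
$$\inf_{a\in\mathbb R}\Big(r^{1-d}\int_{\Gamma\cap B(x_0,r)}|\beta-a|^2d\sigma\Big)^{1/2}\le Cr^s.$$
Campanato's characterization of Hölder spaces, applied in Lipschitz charts, yields $\|\beta\|_s\le C$.

A general $F\in C^s(\Gamma)$ is a uniform limit of Lipschitz functions with $C^s$ norms at most $\|F\|_s$. The corresponding densities converge in $L^2$ and are bounded in $C^s$, so the estimate passes to the limit. Injectivity follows from Lemma 2.1. ∎
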